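\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{\mathcal{R}}
\def\I{\mathcal{I}}

\title{Efficient Regret from the Area Under a Ramp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Anderson and Leith that the biased lazy subgradient method combines two experts at constant extra regret in ``easy'' regimes and at $O(\sqrt n)$ extra regret in general. We give an elementary proof, whose one substantial step compares a Riemann sum with the area under a ramp. It needs no regulariser, stability estimate or convex duality. For the same algorithm and under the same assumptions, it lowers the worst-case bound from $\frac92\sqrt n+3\beta\log n$ to $\frac52\sqrt n+\beta\log n$, where $\beta$ is the bias parameter. An example shows that this is exact up to an additive constant.
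\end{abstract}

\section{Introduction}

We consider a learner who mixes the advice of two experts and wants regret of the same order as the better one. \citet{AL} call this \emph{efficient regret}. The usual guarantee of staying within $O(\sqrt n)$ of the better expert is too weak for this purpose, since that expert's own regret may be bounded.

Their main theorem concerns a lazy subgradient method biased towards expert 1. It covers two easy cases and the worst case. If one expert eventually keeps a sufficient lead, the method stays within a constant of that expert. If the two eventually remain close, it stays within a constant of expert 1. Whatever the losses, it stays within $O(\sqrt n)$ of both.

In this paper we derive all three statements from one observation. Plot the weight given to expert 2 against that expert's lead. The graph is a ramp, and as time passes no point of it ever rises. Our gain over expert 1 is a Riemann sum for the area under the ramp, and lowering the ramp only reduces the area which that sum has to match. Hence neither the growth of the bias nor the decay of the step size needs a step-by-step estimate.

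\subsection{Related Work}

Three strands of work are relevant. The first is the primal analysis of follow-the-regularised-leader, surveyed by \citet{SS}. The proof of \citet{AL}, which is the only proof of their theorem we know of in the literature, is of this kind. It expresses each action as the minimiser of a regularised loss, proves a be-the-leader inequality by induction, and uses strong convexity and optimality conditions to bound the distance between successive actions. The increments of the bias are then charged as extra losses. None of these steps is needed here.

The second strand works in the dual, with the Fenchel conjugate of the regulariser as a potential. See \citet[Lemma 1]{OCC} for time-varying regularisers and \citet{ALST} for the general potential framework. With the regulariser $c_iw+s_iw^2/2$ on $[0,1]$, this theory gives another route to a bound like our Lemma~\ref{lem:area}. Indeed our area is the conjugate of this regulariser, and we telescope it in the same way. That route rests on the formula for the gradient of a conjugate, the duality between strong convexity and smoothness, and the Fenchel--Young inequality. Starting from the ramp removes all three, since what we need can be read off its graph.

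The third strand designs two-expert algorithms directly as functions of the gap between the experts. The idea of integrating the weight function to obtain a potential is taken from \citet{KP}, who apply it to a fixed confidence function of a discounted gap. Theirs is the closest argument to ours. \citet{HLPR} use a potential depending on both time and gap to obtain minimax anytime regret. Our contribution is to recognise the biased update as a decreasing sequence of ramps, and to obtain from this a short proof with sharp constants.

\section{Preliminaries}

We keep the setting of \citet{AL}. At step $i$ the experts propose $z_{1,i},z_{2,i}$ in a compact convex set $X$. We choose weights $x_{1,i},x_{2,i}\ge0$ summing to one and play $y_i=x_{1,i}z_{1,i}+x_{2,i}z_{2,i}$. A vector $\ell_i$ is then revealed and we lose $\ell_i^Ty_i$. The vector $b_i=(\ell_i^Tz_{1,i},\ell_i^Tz_{2,i})$ is assumed to have Euclidean norm at most $1$. With $y^*$ a best fixed action in $X$ for the first $n$ steps, our regret and that of expert $k$ are
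\[
\R_n=\sum_{i=1}^n\ell_i^T(y_i-y^*),\qquad \R_{k,n}=\sum_{i=1}^n\ell_i^T(z_{k,i}-y^*).
\]
Put $\delta_i=\ell_i^T(z_{1,i}-z_{2,i})$, so that $|\delta_i|\le\sqrt2$. Since $y^*$ cancels from differences of regrets, the \emph{lead} of expert 2 and our \emph{gain} over expert 1 are
\begin{equation}\label{eq:gain}
D_n:=\R_{1,n}-\R_{2,n}=\sum_{i=1}^n\delta_i,\qquad \R_{1,n}-\R_n=\sum_{i=1}^nx_{2,i}\delta_i .
\end{equation}

Let $P_\I(v)=\min\{1,\max\{0,v\}\}$ and fix $\beta\ge0$. The biased lazy subgradient method starts from arbitrary weights and for $i\ge1$ sets\footnote{This is the interval form of the update, for which Anderson and Leith state their theorem. Their simplex form coincides with it when the step size there is $2/\sqrt i$.}
\begin{equation}\label{eq:update}
x_{1,i+1}=P_\I\Big(\frac12+\frac{B_i-A_i}{\sqrt i}\Big),\qquad B_i=\R_{2,i}-\R_{1,i},\quad A_i=-\Big(\frac{\sqrt i}{2}+\beta\log i\Big).
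\end{equation}

\section{Area Property of Ramp Updates}

Since $1-P_\I(1-v)=P_\I(v)$, update (\ref{eq:update}) is the case $c_i=\beta\log i$, $s_i=\sqrt i$ of
\begin{equation}\label{eq:ramp}
x_{2,i+1}=f_i(D_i),\qquad f_i(t)=P_\I\Big(\frac{t-c_i}{s_i}\Big).
\end{equation}
The ramp $f_i$ equals $0$ up to $c_i$, rises with slope $1/s_i$, and equals $1$ from $c_i+s_i$ onwards. Increasing $c_i$ or $s_i$ can only lower it. This gives the following lemma.

\begin{lemma}[Area]\label{lem:area}
Suppose $c_i\ge0$ and $s_i>0$ are nondecreasing sequences. Under update (\ref{eq:ramp}), for all $n\ge1$,
\[
\R_n\le\min\Big\{\R_{1,n},\ \R_{2,n}+c_n+\frac{s_n}{2}\Big\}+|\delta_1|+\sum_{i=1}^{n-1}\frac{\delta_{i+1}^2}{2s_i}.
\]
\end{lemma}

\begin{proof}
Let $F_i=\int_{-\infty}^{D_i}f_i(t)\,dt$ be the area under the ramp up to the current lead. Since $f_{i+1}\le f_i$ and $|f_i(t)-f_i(D_i)|\le|t-D_i|/s_i$, for either sign of $\delta_{i+1}$ we have
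\begin{equation}\label{eq:step}
F_{i+1}-F_i\ \le\ \int_{D_i}^{D_{i+1}}f_i(t)\,dt\ \le\ x_{2,i+1}\delta_{i+1}+\frac{\delta_{i+1}^2}{2s_i}.
\end{equation}
Also $F_1\le\max\{0,\delta_1\}\le x_{2,1}\delta_1+|\delta_1|$. Summing and using (\ref{eq:gain}),
\[
F_n\le\R_{1,n}-\R_n+|\delta_1|+\sum_{i=1}^{n-1}\frac{\delta_{i+1}^2}{2s_i}.
\]
The bound against expert 1 follows from $F_n\ge0$. The bound against expert 2 follows from
\[
D_n-F_n=\int_0^{D_n}(1-f_n(t))\,dt\le\int_0^\infty(1-f_n(t))\,dt=c_n+\frac{s_n}2.\qedhere
\]
\end{proof}

\section{Efficiency of the Biased Lazy Subgradient Method}

\subsection{The Three Regimes}

We can now prove the main theorem. In \citet[Section 4.1]{AL} the additive term is $\frac93\sqrt{n_0}+3\beta\log n_0$ in parts 1 and 2, and $\frac92\sqrt n+3\beta\log n$ in part 3. The terms below are smaller, so the original statement follows as printed.

\begin{theorem}[Biased Subgradient Efficiency]\label{thm:main}
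Let $M(n)=\frac52\sqrt n+\beta\log n$ and let $n_0$ be a positive integer. Under update (\ref{eq:update}) the following hold for every $n\ge1$.
\begin{enumerate}
\item \emph{Distinct Experts.} If $\R_{2,i}-\R_{1,i}\ge0$ for all $i\ge n_0$, or $\R_{2,i}-\R_{1,i}\le-\sqrt i-\beta\log i$ for all $i\ge n_0$, then $\R_n\le\min\{\R_{1,n},\R_{2,n}\}+M(n_0)$.
\item \emph{Similar Experts.} If $|\R_{2,i}-\R_{1,i}|\le\beta\log i$ for all $i\ge n_0$, then $\R_n\le\R_{1,n}+M(n_0)$.
\item \emph{Worst Case.} For any losses, $\R_n\le\min\{\R_{1,n},\R_{2,n}\}+M(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 3 is Lemma~\ref{lem:area} with $c_i=\beta\log i$ and $s_i=\sqrt i$, because $|\delta_i|\le\sqrt2$ and, by the midpoint rule for the convex function $1/\sqrt t$,
\[
\sqrt2+\sum_{i=1}^{n-1}\frac1{\sqrt i}\le\sqrt2+\int_{1/2}^{n}\frac{dt}{\sqrt t}=2\sqrt n.
\]
As $M$ is increasing, this also gives parts 1 and 2 for $n\le n_0$. Under their hypotheses $D_i$ stays on one flat side of the ramp for all $i\ge n_0$, so after step $n_0$ we copy a single expert $k$. This is the better expert in part 1, and expert 1 in part 2. Hence for $n>n_0$ we have $\R_n-\R_{k,n}=\R_{n_0}-\R_{k,n_0}\le M(n_0)$.
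\end{proof}

\subsection{Discussion}

The original wording of part 1 can also be read as allowing the choice between the two conditions to depend on $i$. The conclusion still holds, because the lead soon cannot jump across the ramp. To check this, write $E_i=\R_i-\min\{\R_{1,i},\R_{2,i}\}$. At each step $i>n_0$ we copy an expert that was best at time $i-1$, and $E_i=E_{i-1}$ if it is still best at time $i$. For $i\ge3$ it is. Indeed $D_{i-1}\le0$ gives $D_i\le\sqrt2<\sqrt i$ and so $D_i\le0$, while $D_{i-1}\ge\sqrt{i-1}$ gives $D_i\ge0$. This leaves only $n_0=1$ with a change of leader at step 2, and then $E_2=E_1+|D_2|\le|D_1|+|D_2|=|\delta_2|\le M(1)$.

Despite its brevity the argument loses almost nothing in the worst case, as the following example shows.

\begin{example}\label{ex:sharp}
For each large $n$ we construct losses with $\R_n-\R_{2,n}\ge M(n)-O(1)$, where implied constants depend only on $\beta$. Any sequence with $|\delta_i|\le\sqrt2$ is realised by $z_{1,i}=(1,0)$, $z_{2,i}=(0,1)$ and $\ell_i=(\delta_i/2,-\delta_i/2)$. Put $c_i=\beta\log i$ and fix an even $i_0\ge2$ such that $c_{i_0}\le\sqrt2\,i_0$ and $c_{i+2}-c_i\le\sqrt2$ for all $i\ge i_0$. Let $m$ be the largest even integer not exceeding $n-\sqrt n$.

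Move the lead to $c_{i_0}$ in $i_0$ equal steps, and then let it oscillate at the foot of the ramp. That is, for even $i$ with $i_0\le i<m$ take $D_{i+1}=c_i+\sqrt2$ and $D_{i+2}=c_{i+2}$. Then
\[
x_{2,i+1}=0,\qquad x_{2,i+2}=\frac{\sqrt2-O(1/i)}{\sqrt{i+1}},\qquad \delta_{i+2}=-\sqrt2+O(1/i),
\]
so this pair of steps costs $2/\sqrt i-O(i^{-3/2})$ relative to expert 1. Summing over even $i$ and adding $D_m=c_m$ gives $\R_m-\R_{2,m}=2\sqrt m+\beta\log m+O(1)$.

Now climb the ramp, with $\delta_i=\sqrt2$ for the remaining $n-m\ge\sqrt m$ steps. Since $f_{m+j}\le f_m$, step $m+j+1$ costs at least $\sqrt2\,(1-f_m(c_m+j\sqrt2))$ relative to expert 2. These terms form a left Riemann sum of the nonincreasing function $1-f_m$, so they total at least $\int_{c_m}^{c_m+\sqrt m}(1-f_m(t))\,dt=\sqrt m/2$. Hence $\R_n-\R_{2,n}\ge M(m)-O(1)=M(n)-O(1)$.
\end{example}

\subsection{Experts With Converging Losses}

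\citet[Section 4.3]{AL} also treat the case $|\delta_i|\le\lambda/(2\sqrt i)$. There they run (\ref{eq:update}) with $B_i=-\sqrt i\,D_i$ and $A_i=-\sqrt i\,(1+\beta\log i)$, and bound the worst-case excess over the better expert by $1+\beta\log n+\lambda\sqrt n$. This update is the ramp with $c_i=\frac12+\beta\log i$ and $s_i=1$. Lemma~\ref{lem:area} and the trivial bound $\sum_{i=1}^n|\delta_i|\le\lambda\sqrt n$ show that the excess is at most
\[
M'(n)=\min\Big\{\lambda\sqrt n,\ 1+\frac\lambda2+\Big(\beta+\frac{\lambda^2}{8}\Big)\log n\Big\},
\]
so it is in fact logarithmic.

The easy cases follow as in Theorem~\ref{thm:main}, with additive term $M'(n_0)$. The lead required of expert 2 is now $\frac32+\beta\log i$, the top of the ramp. The value $1+\beta\log i$ printed for this variant is too small when $\beta>0$. If $D_i=1+\beta\log i$ for all large $i$, both weights remain at $\frac12$ and $\R_n-\R_{2,n}=\frac\beta2\log n+O(1)$.

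\section{Summary and Conclusions}

The biased lazy subgradient method reads its weight off a ramp that never rises. The slope of the ramp gives the worst-case bound through the single inequality (\ref{eq:step}), and its two flat sides give the easy cases. This proves the theorem of Anderson and Leith in full and determines the method's worst-case excess regret up to an additive constant.

\begin{thebibliography}{6}

\bibitem[Abernethy et~al.(2014)]{ALST}
Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari.
\newblock Online linear optimization via smoothing.
\newblock In \emph{Proceedings of the 27th Conference on Learning Theory}, 2014. arXiv:1405.6076.

\bibitem[Anderson and Leith(2019)]{AL}
Daron Anderson and Douglas~J. Leith.
\newblock Learning the best expert efficiently.
\newblock arXiv:1911.04307, 2019.

\bibitem[Harvey et~al.(2023)]{HLPR}
Nicholas J.~A. Harvey, Christopher Liaw, Edwin Perkins, and Sikander Randhawa.
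\newblock Optimal anytime regret with two experts.
\newblock \emph{Mathematical Statistics and Learning}, 6(1):87--142, 2023. arXiv:2002.08994.

\bibitem[Kapralov and Panigrahy(2011)]{KP}
Michael Kapralov and Rina Panigrahy.
\newblock Prediction strategies without loss.
\newblock In \emph{Advances in Neural Information Processing Systems 24}, pages 828--836, 2011. arXiv:1008.3672.

\bibitem[Orabona et~al.(2015)]{OCC}
Francesco Orabona, Koby Crammer, and Nicol\`o Cesa-Bianchi.
\newblock A generalized online mirror descent with applications to classification and regression.
\newblock \emph{Machine Learning}, 99(3):411--435, 2015. arXiv:1304.2994.

\bibitem[Shalev-Shwartz(2012)]{SS}
Shai Shalev-Shwartz.
\newblock Online learning and online convex optimization.
\newblock \emph{Foundations and Trends in Machine Learning}, 4(2):107--194, 2012.

\end{thebibliography}

\end{document}
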